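\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\fX}{\mathcal{X}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fN}{\mathcal{N}}
\newcommand{\fP}{\mathcal{P}}
\newcommand{\fQ}{\mathcal{Q}}
\newcommand{\CumReg}{\mathcal{R}}
\newcommand{\SimReg}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\Descend}{\mathsf{Descend}}

\title{Local Averaging Finds Interior Maxima at Near-Minimax Rates\\ under Arbitrary Bi-Lipschitz Input Warping}
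\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel regression is a cheap substitute for Gaussian processes in Bayesian optimization, but local averages do not reproduce polynomials, so they are not expected to profit from high-order smoothness. We show that an optimizer built on them need lose only logarithmic factors. Let the objective on $[0,1]^d$ have a maximizer bounded away from the boundary, and let it be $s$-smooth near that point after an unknown bi-Lipschitz change of variables. This change may mix the coordinates and need not be smooth. For every fixed $d$ and $s>0$, given $s$ and bounds on the constants involved, we construct an algorithm that uses only sample means and space-filling designs, runs in $O(T)$ time, and has cumulative regret $\tilde O(T^{(s+d)/(2s+d)})$ under sub-Gaussian noise. Up to logarithmic factors, this is the minimax rate of the unwarped problem. Earlier guarantees that apply to this class stop improving at $s=2$. A variant that knows neither the smoothness nor the distortion attains near-minimax simple regret. The proof turns a local resolution of singularities into a search procedure that uses only distances. The constants and the powers of the logarithm are very large, and the results are theoretical.

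\medskip
\noindent\textbf{Keywords:} Bayesian optimization, kernel regression, input warping, minimax regret.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Bayesian optimization (BO) maximizes an expensive function by fitting a surrogate to noisy evaluations, usually a Gaussian process (GP) \cite{srinivas}. For objectives of smoothness $s$ in dimension $d$, the best possible cumulative regret after $T$ evaluations is $T^{(s+d)/(2s+d)}$, up to logarithmic factors \cite{scarlett,wang}. GP methods attain this rate on Mat\'ern spaces \cite{li}, and local polynomial methods attain it on H\"older spaces \cite{liu}; see \cite{lee} for a comparison. Both kinds of method benefit from a large $s$ by fitting a model that approximates the objective to order $s$.

A second family of methods uses only distances and local averages. It includes discretization and tree search \cite{auer,bubeck}, as well as the BOKE algorithm of Zhu et al.\ \cite{zhu}, which is the starting point of this paper. BOKE combines kernel regression (KR) with a density-based exploration term, and it is much cheaper than GP-based BO. Its authors prove asymptotic convergence and leave finite-time rates open. They also observe that smoothing bias weakens exploitation, and they suggest local polynomials or scalable GPs as a remedy. Existing theory points the same way: the worst-case guarantees for methods based on local averages improve only up to $s=2$.

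A third line of work concerns the choice of coordinates. Objectives are often smooth only after the inputs are transformed, and learned input warps are common in practice \cite{snoek,hebo}. Regret bounds are known for a finite library of smooth warps \cite{fliwbo}. An unknown warp that is merely bi-Lipschitz is harder to handle, because it makes a smooth objective merely Lipschitz. It ruins high-order approximation, but it preserves distances up to a constant factor. The question left by BOKE therefore has a precise form. \emph{Can an optimizer exploit high-order smoothness when only the metric of the domain can be trusted?}

In this paper, we answer this question affirmatively for every smoothness and every fixed dimension, provided that a maximizer lies in the interior. Our algorithm, local averaging with multiscale search (LAMS), keeps the KR mean and the density-based confidence width of BOKE in their vanishing-bandwidth form. It replaces acquisition maximization by a search over space-filling designs at many scales. Our results are as follows.
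\begin{enumerate}[label=(\roman*)]
\item Suppose that a polynomial of bounded degree and bounded size has a zero near a given point. Suppose also that it is observed only through an unknown bi-Lipschitz map, up to a constant factor and above a floor $\eps$. Then an $\eps$-approximate zero can be found with $\operatorname{polylog}(1/\eps)$ queries (Theorem~\ref{thm:search}).
\item For objectives that are $s$-smooth near an interior maximizer in unknown bi-Lipschitz coordinates, LAMS has regret $\tilde O(T^{(s+d)/(2s+d)})$ when $s$ and the class constants are known. Without this knowledge, a variant has simple regret $\tilde O(T^{-s/(2s+d)})$ (Theorem~\ref{thm:regret}).
\item Both rates are optimal up to logarithmic factors, already without a warp (Proposition~\ref{pro:lower}). The restriction to interior maximizers cannot be dropped in general (Remark~\ref{rmk:boundary}).
\end{enumerate}
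For such objectives, the best earlier exponent that we know of has $\min\{s,2\}$ in place of $s$. Estimating them is as hard as estimating Lipschitz functions (Remark~\ref{rmk:estimation}). Smoothness can thus be exploited by an optimizer even when it is useless to a surrogate.

The geometric part of the proof borrows hypersurfaces of maximal contact and coefficient ideals from resolution of singularities \cite{hironaka,bm}. Its second-order case resembles the dimension reduction of Fefferman and Phong \cite{fp}. It also uses Bernstein-type inequalities for algebraic functions \cite{hayman,ry} and holomorphic charts of bounded complexity, in the spirit of \cite{bn}. The new point is that every step of this induction can be observed through a bi-Lipschitz map, up to a bounded list of alternatives, and that such lists suffice for navigation.

Section~\ref{sec:background} states the problem, and Section~\ref{sec:method} describes LAMS and its cost. Section~\ref{sec:analysis} proves the search theorem and the regret bounds. Section~\ref{sec:conclusions} discusses limitations.

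\section{Background}
\label{sec:background}

We write $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for the closed ball of radius $r$. The notation $\tilde O$ hides powers of $\ln T$. A map $\varphi$ is \emph{$\Lambda$-bi-Lipschitz} if
\[
\Lambda^{-1}\|x-x'\|\le\|\varphi(x)-\varphi(x')\|\le\Lambda\|x-x'\|\quad\text{for all }x,x'.
\]
A design has \emph{fill distance} at most $h$ in a set if every point of the set is within $h$ of a design point. The vector of all partial derivatives of $G$ of order $j$ is denoted by $\nabla^jG$.

\subsection{Problem formulation}

Let $\fX=[0,1]^d$, and let $f:\fX\to[0,1]$ be measurable with maximum $f^*=f(x^*)$. At time $t$ the optimizer chooses $x_t\in\fX$ and observes $y_t=f(x_t)+\xi_t$. After $T$ evaluations it recommends a point $\hat x$. In terms of the gap $\Delta=f^*-f$, the cumulative and simple regrets are
\[
\CumReg_T=\sum_{t=1}^T\Delta(x_t),\qquad \SimReg_T=\Delta(\hat x).
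\]

\subsection{Optimization by local averaging}

For a kernel $\Psi$ with compact support and $\Psi(0)=1$, and a bandwidth $h$, BOKE computes
\[
W_t(x)=\sum_{i\le t}\Psi\Big(\frac{x-x_i}{h}\Big),\qquad
m_t(x)=\frac{1}{W_t(x)}\sum_{i\le t}\Psi\Big(\frac{x-x_i}{h}\Big)y_i .
\]
It then maximizes a regularized form of $m_t+\beta_tW_t^{-1/2}$. As $h\to0$, the density $W_t$ at a queried point becomes the number of evaluations there, and $m_t$ becomes their mean.

The main difficulty for large $s$ is already visible in the gap function
\[
\Delta=(z_1^2-\sqrt\eps)^2+z_1^2z_2^2,
\]
where $z=\varphi(x)$ are the unknown coordinates. For $z_2^2\ge2\sqrt\eps$, the minimum over $z_1$ is exactly $\eps$. The floor of this valley is flat and gives no hint of the optima at $(\pm\eps^{1/4},0)$. The width of the valley, however, is of order $\sqrt\eps/|z_2|$, so it grows toward the optima. A width can be measured by comparing values over balls of different radii, and a bi-Lipschitz map changes it only by a constant factor. In higher dimensions the width has valleys of its own, and the measurement must be iterated. Moreover, a measurement may land in the wrong one of several nearby valleys. For this reason, our measurements return short lists of candidate values.

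\section{The LAMS method}
\label{sec:method}

LAMS works in phases with accuracies $\eps=1/2,1/4,\dots$, and we put $\lambda=\log_2(1/\eps)$. Each phase has three ingredients: an estimate of the gap, a multiscale exploration rule, and an update of an upper bound $M$ on $f^*$.

\subsection{Kernel regression estimate of the gap}

To examine a point $x\in\fX$, we evaluate it repeatedly. Let $W$ be the number of these evaluations and $m$ their mean. We stop as soon as
\begin{equation}
\label{eqn:stop}
m+21\beta W^{-1/2}<M,
\end{equation}
and set $g(x)=M-m$. This value is stored and reused for the rest of the phase. For $x\notin\fX$ we set $g(x)=4$ without any evaluation. Within a phase, $g$ can therefore be treated as a fixed positive function on $\RR^d$.

\subsection{Multiscale exploration}

Let $\fN(x,R,h)\subset B(x,R)$ be a design with fill distance at most $h$ in that ball and with $O((1+R/h)^d)$ points. A \emph{probe} assigns a finite list of positive numbers to each $x\in\RR^d$. Probes are generated by the following rules, where $\fP$ and $\fQ$ are earlier probes and $a\ge2$ is an integer parameter.
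\begin{enumerate}[label=(P\arabic*),start=0]
\item \emph{Basic probes:} $\{g(x)\}$, and the constant list $\{2^i\}$ for an integer $i$ with $|i|\le a\lambda$.
\item \emph{Arithmetic:} $\fP(x)\cup\fQ(x)$, and $\{p^{\kappa}q^{\kappa'}:p\in\fP(x),\,q\in\fQ(x)\}$. Here $\kappa,\kappa'$ are ratios of integers of absolute value at most $a$.
\item \emph{Space filling:} the union of $\fQ(x')$ over $\rho\in\fP(x)$ and $x'\in\fN(x,a\rho,\rho/a)$.
\item \emph{Descent:} the union of $\fQ(x')$ over $\rho\in\fP(x)$ and $x'\in\Descend_a(x,a\rho)$, where Algorithm~\ref{alg:descend} is run with $\fP$ and $a$.
\end{enumerate}
We say that (P2) and (P3) \emph{reach} the points $x'$ from $x$. A probe has \emph{size} at most $K$ if it is built by at most $K$ applications of the rules, all with $a\le K$.

Algorithm~\ref{alg:descend} is meant for a probe whose list contains the distance to a valley among other, false entries. It moves only to points whose list has \emph{no} entry at the current scale. Such a move is safe, whichever entry is the correct one.

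\begin{algorithm}[ht]
\caption{$\Descend_i(x,R)$}
\label{alg:descend}
\KwIn{point $x$, radius $R$, depth $i$, probe $\fP$, parameter $a$, and $b=6a^4$.}
\lIf{$i=0$}{\Return $\{x\}$}
\For{at most $a\lambda$ passes}{
$S\gets\{x\}\cup\bigcup_{x'\in\fN(x,\,aR,\,R/(2ab))}\Descend_{i-1}(x',R/b)$\;
\lIf{the list $\fP(x'')$ meets $(R/(2a),\,3a^3R]$ for every $x''\in S$}{\Return $S$}
Replace $x$ by a point of $S$ whose list misses this interval, and set $R\gets R/2$\;
}
\Return $\{x\}$\;
\end{algorithm}

\subsection{Level update}

The algorithm does not know which probe suits the objective, so it runs every probe of bounded size from every point of a coarse design. It then lowers $M$ according to the best value found. The complete procedure is Algorithm~\ref{alg:lams}. Measuring lengths in units of $\ell$ means that the probes are applied to $x\mapsto g(\ell x)$, starting at $x_0/\ell$.

\begin{algorithm}[ht]
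\caption{LAMS (halted as soon as $T$ evaluations have been made)}
\label{alg:lams}
\KwIn{budget $T$, width $\beta$, size $K$, scales $\ell(\cdot)$, final accuracy $\eps_{\min}$.}
Set $M\gets2$, and choose any $\hat x\in\fX$\;
\For{$\eps=1/2,1/4,\dots$ with $\eps\ge\eps_{\min}$}{
Discard the stored values of $g$, and set $\ell\gets\ell(\eps)$\;
Take a design in $\fX$ with fill distance at most $\ell$ and $O(\ell^{-d})$ points\;
At each design point $x_0$, evaluate all probes of size at most $K$, with lengths in units of $\ell$\;
Let $\hat x$ minimize $g$ over the points examined, and set $M\gets M-g(\hat x)+3\eps/2$\;
}
Evaluate $\hat x$ for the rest of the budget\;
\end{algorithm}

\subsection{Computational complexity}
\label{sec:complexity}

We count arithmetic operations, comparisons and rational powers at unit cost. In this subsection $C$ depends only on $d$ and $K$. The designs in (P2) and in Algorithm~\ref{alg:descend} have at most $C$ points. By induction on $i\le a$, the call $\Descend_i$ returns at most $C$ points and evaluates $\fP$ at most $C\lambda^i$ times. By induction on the size, every probe has lists of length at most $C$ and needs at most $C\lambda^C$ operations and values of $g$. There are at most $C\lambda^K$ probes. Hence the number of points examined in a phase is at most
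\begin{equation}
\label{eqn:count}
C\ell^{-d}\lambda^{C}.
\end{equation}
With the parameters of Theorem~\ref{thm:regret}(i), all searches together take $\tilde O(T^{d/(2s+d)})$ operations. Testing \eqref{eqn:stop} takes $O(1)$ operations per evaluation, so the total time is $O(T)$.

\section{Convergence analysis}
\label{sec:analysis}

We work under two assumptions, with $s>0$ and $\Lambda\ge4$.

\begin{assumption}
\label{asm:function}
Some maximizer $x^*$ satisfies $B(x^*,1/\Lambda)\subset\fX$, and there is a $\Lambda$-bi-Lipschitz bijection $\varphi$ of $\RR^d$ with $\varphi(x^*)=0$ and the following property. For each $0<\ell\le1/\Lambda$ there is a polynomial $P$ of degree at most $s$ with $P(0)=0$ and
\begin{equation}
\label{eqn:class}
\Lambda^{-1}|P(\varphi(x))|-\Lambda\ell^s\le\Delta(x)\le\Lambda|P(\varphi(x))|+\Lambda\ell^s
\quad\text{for all }x\in B(x^*,\ell).
\end{equation}
We denote the class of such objectives by $\fF(s,\Lambda)$.
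\end{assumption}

\begin{assumption}
\label{asm:noise}
The noise terms are independent, and $\EE e^{c\xi_t}\le e^{\varsigma^2c^2/2}$ for all $c\in\RR$, where $\varsigma\ge0$ is known.
\end{assumption}

For a suitable $\Lambda$, Assumption~\ref{asm:function} covers every $f=\omega\circ F\circ\varphi$ with an interior maximizer, where $F$ is H\"older or H\"older--Zygmund of order $s$ on $\RR^d$ and $\omega$ is increasing and bi-Lipschitz. Indeed, on $B(0,\Lambda\ell)$ the function $F$ is within $O(\ell^s)$ of a polynomial $Q$ of degree at most $s$, and we can take $P=Q(0)-Q$. In particular, $F$ may lie in the Mat\'ern space with parameter $\nu=s$ (see \cite{lee} for the embedding). None of $\omega$, $F$ and $\varphi$ is known to the algorithm.

\subsection{Prediction error bounds}

Throughout, $\beta=\varsigma\sqrt{2\ln(2T^2/\delta)}$ with $\delta\in(0,1)$. Let $\mathcal E$ be the event that
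\[
\Big|\sum_{t=i}^j\xi_t\Big|\le\beta\sqrt{j-i+1}\quad\text{for all }1\le i\le j\le T.
\]
By the sub-Gaussian tail bound and a union bound, $\mathcal E$ has probability at least $1-\delta$.

\begin{lemma}
\label{lem:gap}
On $\mathcal E$, an examination of $x\in\fX$ with $\gamma=M-f(x)>0$ uses at most $1+(22\beta/\gamma)^2$ evaluations. If it finishes, then $|g(x)-\gamma|\le\gamma/20$.
\end{lemma}

\begin{proof}
The evaluations are consecutive, so $|m-f(x)|\le e$ with $e=\beta W^{-1/2}$. Condition \eqref{eqn:stop} holds once $22e<\gamma$. When it holds, we have $\gamma\ge M-m-e\ge20e$ and $|g(x)-\gamma|\le e$.
\end{proof}

\subsection{Descent with false entries}

\begin{lemma}
\label{lem:descend}
Let $D:\RR^d\to(0,\infty)$ be $a$-Lipschitz, with $D(x_0)\le R_0$ and $\inf D>\eps^aR_0$. Suppose that for each $x\in B(x_0,4aR_0)$ the list $\fP(x)$ has fewer than $a$ entries, one of which lies in $[D(x)/a,\,aD(x)]$. Then $\Descend_a(x_0,R_0)$ contains a point $x\in B(x_0,4aR_0)$ that is \emph{settled}, meaning that
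\[
D(x')\ge D(x)/(2b)\quad\text{for all }x'\in B(x,aD(x)).
\]
\end{lemma}

\begin{proof}
By induction on $i$, a call $\Descend_i(x,R)$ stays in $B(x,4aR)$. Indeed, each pass stays within $aR+4aR/b\le2aR$ of its current center, and $R$ is halved between passes. The hypothesis on $\fP$ therefore applies to every point of the run.

We claim that every call $\Descend_i(x,R)$ of the run with $D(x)\le R$ returns either a settled point or a point whose list has at least $i$ entries in $(0,3a^3R]$. For $i=a$ the second case is impossible, so the claim proves the lemma.

The claim is trivial for $i=0$, so let $i\ge1$. On $S$ we have $D\le R+2a^2R\le3a^2R$, so the correct entry is at most $3a^3R$. If a list misses $(R/(2a),3a^3R]$, its correct entry is at most $R/(2a)$, and $D\le R/2$ at that point. Thus each move preserves $D(x)\le R$. Since $\inf D>2^{-a\lambda}R_0$, there are fewer than $a\lambda$ moves, and some pass returns $S$.

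Consider that pass. If $x$ is settled, we are done. Otherwise some point of $B(x,aR)$ has $D<R/(2b)$, and so some design point $x'$ has $D(x')\le R/b$. By induction, the call at $x'$ puts into $S$ either a settled point or a point with at least $i-1$ entries in $(0,3a^3R/b]=(0,R/(2a)]$. The latter point has a further entry in $(R/(2a),3a^3R]$, because the pass returned $S$.
\end{proof}

\subsection{Search in unknown coordinates}
\label{sec:search}

The following deterministic theorem is the core of the paper. By Section~\ref{sec:complexity}, the search that it describes uses $\operatorname{polylog}(1/\eps)$ values of $g$.

\begin{theorem}
\label{thm:search}
For all $d$, $s$, $\Lambda$ and $\eta>0$ there is an integer $K$ with the following property. Let $\eps\in\{1/2,1/4,\dots\}$, let $\varphi$ be a $\Lambda$-bi-Lipschitz bijection of $\RR^d$ with $\varphi(x^*)=0$, and let $P$ be a polynomial of degree at most $s$ with $P(0)=0$. Suppose that $g:\RR^d\to(0,\infty)$ satisfies
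\[
\Lambda^{-1}\le\frac{g(x)}{|P(\varphi(x))|+\eps}\le\Lambda\quad\text{and}\quad g(x)\le\Lambda
\qquad\text{for all }x\in B(x^*,1).
\]
Then, for each $x_0\in B(x^*,1)$, the evaluation at $x_0$ of some probe of size at most $K$ calls $g$ at a point $x\in B(x^*,1)$ with $|P(\varphi(x))|\le\eta\eps$.
\end{theorem}

The proof constructs a box around $x^*$, in suitable curved coordinates, on which $|P|$ is at most a constant times $\eps$. It also shows that probes can measure the distance to each of the central sections of this box. The coordinates are used only in the analysis.

\subsubsection{Observable functions}

In Section~\ref{sec:search}, \emph{constants} and \emph{bounded} quantities are controlled by $d,s,\Lambda,\eta$ alone. The symbols $\lesssim$ and $\asymp$ hide such constants, $C$ denotes a large constant, and $\theta$ denotes a small one. Each lemma is applied boundedly many times, and the constants in its conclusion depend only on those in its hypotheses.

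A positive function is \emph{observable} on a set if there is one probe of bounded size whose list, at each point of the set, has an entry within a constant factor of the function. By (P0), numbers in $[\eps^C,\eps^{-C}]$ are observable. By (P1), so are sums, products and fixed rational powers of observable functions. A function that is observable on each of boundedly many sets is observable on their union.

A \emph{frame} is a bijection $w$ of $\RR^d$ with bounded bi-Lipschitz constant and $w(x^*)=0$. We identify $x$ with $w(x)$ and write $w_{>j}=(w_{j+1},\dots,w_d)$. Given radii $1=r_0\gtrsim r_1\gtrsim\dots\gtrsim r_k$, we define, for $0\le j\le k$,
\[
\Pi_j=\{u\in\CC^j:|u_i|<r_i\text{ for }i\le j\},\qquad
U_j=\{w\in\RR^d:|w_i|<r_{\min\{i,j\}}\text{ for }i\le d\}.
\]
We use the following convention: \emph{a statement made on $\Pi_j$ or on $U_j$ is asserted on $\theta\Pi_j$ or on $\theta U_j$ for some constant $\theta>0$.} This constant will be decreased boundedly many times.

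A map $G$ on $\Pi_k$ is \emph{tame} if it has boundedly many components, is holomorphic, is real at real points, and has a graph described by boundedly many real polynomial equations and inequalities of bounded degree. By the Tarski--Seidenberg theorem \cite{bcr}, tameness is preserved by boundedly many products, derivatives, compositions and holomorphic implicit functions. For a bounded integer $p$, put
\[
\Gamma_G(u,\rho)=\sum_{j=0}^p\rho^j\|\nabla^jG(u)\|.
\]
The next lemma is a known Bernstein-type inequality. We derive it in Appendix~\ref{app:bernstein}.

\begin{lemma}
\label{lem:bernstein}
Let $G$ be tame on $\Pi_k$, and let $p$ be a sufficiently large constant. For every sufficiently small constant $\theta$, all $u\in\Pi_k$ and all $0<\rho\lesssim r_k$,
\[
\Gamma_G(u,\rho)\asymp\sup\{\|G(u')\|:u'\in\CC^k,\ \|u'-u\|\le\theta\rho\}.
\]
If $u$ is real, the supremum may be restricted to real $u'$.
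\end{lemma}

We always choose $p$ so that the lemma applies. It follows that $\Gamma_G(u,\rho)$ changes by a bounded factor when $u$ moves by $\theta\rho$. At real points, it also changes by a bounded factor under a bi-Lipschitz change of variables that keeps $G$ tame.

The induction concerns a map $G$ on a $k$-dimensional sheet. The sheet can be located only up to a thickness $\sigma$, and $G$ varies little at that scale.

\begin{definition}
Let $0\le k\le d$. A \emph{$k$-configuration} consists of a frame $w=(u,v)\in\RR^k\times\RR^{d-k}$, radii $r_1,\dots,r_k$ as above, a function $\sigma:\RR^k\to[\eps^C,\infty)$ with bounded Lipschitz constant, and a tame map $G$ on $\Pi_k$ with $\|G(0)\|\ge\eps^C$ and $\|G\|\le\eps^{-C}$. We require that
\begin{enumerate}[label=(C\arabic*)]
\item $\|w_{>j}\|+r_{j+1}$ is observable on $U_j$ for each $0\le j<k$;
\item $\|v\|+\sigma(u)$ is observable on $U_k$;
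\item $\|G(u)\|$ is observable on the part of $U_k$ where $\|v\|\le\theta\sigma(u)$;
\item $\sigma(u)\lesssim r_k$ and $\Gamma_G(u,\sigma(u))\lesssim\|G(u)\|$ for real $u\in\Pi_k$.
\end{enumerate}
A \emph{refinement} is a $k$-configuration with frame $(u',v)$, radii $r_i'\lesssim r_i$, and data $\sigma\circ\chi$ and $G\circ\chi$, where $u=\chi(u')$. Here $\chi$ is a bijection of $\RR^k$ with bounded bi-Lipschitz constant and $\chi(0)=0$. On the real points of the new polydisc $\Pi_k'$, it must agree with a tame map from $\Pi_k'$ to $\Pi_k$.
\end{definition}

By the Schwarz lemma, such a $\chi$ maps $\theta\Pi'_k$ into $C\theta\Pi_k$ for all small $\theta$. Hence (C2) and (C3) are inherited automatically, and a refinement of a refinement is a refinement. The second part of (C4) is inherited by Lemma~\ref{lem:bernstein} once the first part holds. To verify a refinement, it therefore suffices to check the order of the radii, (C1), and $\sigma\circ\chi\lesssim r'_k$.

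\subsubsection{Measuring sizes and distances}

\begin{lemma}
\label{lem:land}
Write $w=(u,v)\in\RR^j\times\RR^{d-j}$. Let $\sigma\ge\eps^C$ have bounded Lipschitz constant, and suppose that $D=\|v\|+\sigma(u)$ is observable on $U_j$. Then there is one application of (P3), of bounded size, that reaches from each $w\in U_j$ with $D(w)\le\theta r_j$ a point $w'=(u',v')$ with
\[
\|w'-w\|\lesssim D(w)\quad\text{and}\quad D(w')\asymp\sigma(u').
\]
\end{lemma}

\begin{proof}
Choose a constant $a$ larger than $C$, the bi-Lipschitz constant of the frame, the Lipschitz constant of $D$ as a function of $x$, and the list length and error factor of the probe for $D$. The correct entry $\rho$ at $w$ gives $R_0=a\rho\in[D(w),a^2D(w)]$. All sides of $U_j$ are $\gtrsim r_j$. For small $\theta$, we therefore have $R_0\le1$, and the probe is valid on the ball of radius $4aR_0$. Lemma~\ref{lem:descend} gives a settled point $w'$ in this ball. In the original coordinates, $(u',0)$ is within $aD(w')$ of $w'$. Hence $\sigma(u')=D(u',0)\ge D(w')/(2b)$.
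\end{proof}

\begin{lemma}
\label{lem:profile}
In a $k$-configuration, let $\rho$ be a function that is observable on a subset of $U_k$ and satisfies $\|v\|\lesssim\rho\lesssim r_k$ there. Then $\Gamma_G(u,\rho)$ is observable on that subset.
\end{lemma}

\begin{proof}
Choose constants $\theta_1,\dots,\theta_4$ in this order, each sufficiently small given the earlier ones. Let $D=\|v\|+\sigma(u)$. By Lemma~\ref{lem:bernstein} and Cauchy's estimate, there is a real $u_1$ within $\theta_1\rho$ of $u$ such that $\|G\|\asymp\Gamma_G(u,\rho)$ on $B(u_1,\theta_2\rho)$. Rule (P2), with the probe for $\rho$, reaches a point $w'$ within $\theta_4\rho$ of $(u_1,0)$.

If $\sigma(u_1)\ge\theta_3\rho$, then $w'$ lies in the set of (C3). Otherwise $D(w')\lesssim\theta_3\rho$. Lemma~\ref{lem:land} then leads to a point $(u'',v'')$ within $O(\theta_3\rho)$ of $w'$ at which $D\asymp\sigma(u'')\lesssim\theta_3\rho$. Rule (P2), with the probe for $D$, next reaches a point within $\theta_4\sigma(u'')$ of $(u'',0)$. This point lies in the set of (C3).

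In both cases, the first $k$ coordinates of the final point lie in $B(u_1,\theta_2\rho)$. We apply the probe of (C3) there and take the union of the two resulting probes.
\end{proof}

The next lemma converts the size of $G$ over balls into a distance, which can then be followed by descent. The iteration in its proof is the usual Newton--Dinkelbach iteration for a maximum of ratios.

\begin{lemma}
\label{lem:distance}
In a $k$-configuration, suppose that $\|G\|\lesssim Ar_k^n$ and $\|\nabla^nG\|\asymp A$ on $\Pi_k$, where $n\ge1$ is bounded and $\eps^C\le A\le\eps^{-C}$. Define
\[
\tau(u)=\max_{0\le j<n}\big(\|\nabla^jG(u)\|/A\big)^{1/(n-j)}.
\]
Then $\|v\|+\tau(u)$ is observable on $U_k$. Moreover, for real $u,u'\in\Pi_k$,
\begin{equation}
\label{eqn:tau}
\sigma(u)\lesssim\tau(u)\lesssim r_k,\qquad\tau(u')\lesssim\tau(u)+\|u-u'\|.
\end{equation}
\end{lemma}

\begin{proof}
Take $p\ge n$, and write $\gamma_j=\|\nabla^jG(u)\|$. Cauchy's estimates give $\gamma_j\lesssim Ar_k^{n-j}$ for $j\le p$. Hence $\tau\lesssim r_k$, and for $\rho\lesssim r_k$,
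\begin{equation}
\label{eqn:profile}
\Gamma_G(u,\rho)\asymp A\rho^n+\max_{j<n}\gamma_j\rho^j.
\end{equation}
By (C4), $A\sigma^n\lesssim\gamma_0$, so $\sigma\lesssim\tau$. Taylor's formula with a remainder of order $n$ gives $\|\nabla^jG(u')\|\lesssim A(\tau(u)+\|u-u'\|)^{n-j}$ for $j<n$. This proves \eqref{eqn:tau}.

Put $\rho_0=\|v\|+\sigma(u)$, which is observable by (C2). Given $\rho_i$, let $j_i<n$ maximize $\gamma_j\rho_i^j$, and set
\[
\rho_{i+1}=\max\big\{\rho_i,\ (\gamma_{j_i}/A)^{1/(n-j_i)}\big\}.
\]
Then $\|v\|\le\rho_i\le\max\{\rho_0,\tau\}\lesssim r_k$. By \eqref{eqn:profile},
\[
\rho_{i+1}\asymp\Big(\frac{\Gamma_G(u,\rho_i)}{A\rho_i^{j_i}}\Big)^{1/(n-j_i)}.
\]
Lemma~\ref{lem:profile} and a union over the $n$ possible values of $j_i$ show inductively that $\rho_1,\dots,\rho_n$ are observable.

If $\rho_i<\tau$, then $\gamma_{j_i}\rho_i^{j_i}>A\rho_i^n$. In that case $\rho_{i+1}>\rho_i$, and for every $j\le j_i$,
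\[
\gamma_j\rho_{i+1}^j\le\gamma_{j_i}\rho_{i+1}^{j_i}=A\rho_{i+1}^n.
\]
So either $\rho_{i+1}\ge\tau$ or $j_{i+1}>j_i$. There are only $n$ indices, and therefore $\rho_n=\max\{\rho_0,\tau\}\asymp\|v\|+\tau(u)$.
\end{proof}

\subsubsection{Induction on the dimension}

\begin{lemma}
\label{lem:key}
Every $k$-configuration has a refinement in which $\|G\|\lesssim\|G(0)\|$ on $\Pi_k$.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$ there is nothing to prove. Let $k\ge1$, and write $u=(z,t)$ with $z\in\RR^{k-1}$.

\medskip\noindent\textbf{Lifting.}
Steps 1 and 3 use the following device. Keeping the frame and $r_1,\dots,r_{k-1}$, we choose data $\sigma^\flat(z)$ and $G^\flat(z)$ that form a $(k-1)$-configuration. Its condition (C1) is part of the given one. The induction hypothesis provides a refinement with a map $\chi$ and a polydisc $\Pi'_{k-1}$ on which $\|G^\flat\circ\chi\|\lesssim\|G^\flat(0)\|$. Suppose that a number $r'\lesssim r_k$ satisfies
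\begin{equation}
\label{eqn:lift}
\sigma^\flat(\chi(z))\asymp r'\quad\text{and}\quad\sigma(\chi(z),t)\lesssim r'
\qquad\text{for real }z\in\Pi'_{k-1},\ |t|\le\theta r'.
\end{equation}
Then $\chi\times\mathrm{id}$, with last radius $r'$, is a refinement of the $k$-configuration. Indeed, in the refined $(k-1)$-configuration, (C4) gives $r'\lesssim r'_{k-1}$. Its conditions (C1) and (C2) give the required (C1) for $j<k-1$ and for $j=k-1$, respectively.

\medskip
Say that $G$ has \emph{order at most $n$} if
\begin{equation}
\label{eqn:order}
\Gamma_G(0,\rho)\gtrsim(\rho/r_k)^n\sup_{\Pi_k}\|G\|\quad\text{for all }0<\rho\le r_k.
\end{equation}
For $n=0$, letting $\rho\to0$ gives the conclusion of the lemma. Step 1 makes the order bounded, and Steps 2 and 3 lower it by one. We use repeatedly that a refinement changes $\Gamma_G(0,\rho)$ only by a bounded factor, for $\rho$ up to its last radius.

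\medskip\noindent\textbf{Step 1: bounding the order.}
Take
\[
\sigma^\flat=r_k,\qquad G^\flat(z)=\big(r_k^{j}\nabla^jG(z,0)\big)_{0\le j\le p},
\]
so that $\|G^\flat(z)\|\asymp\Gamma_G((z,0),r_k)$. For these data, (C2) is the given (C1) with $j=k-1$. The points in the set of (C3) lie in $U_k$ and have $|t|\le\theta r_k$, so (C3) follows from Lemma~\ref{lem:profile} with $\rho=r_k$. Condition (C4) follows from Lemma~\ref{lem:bernstein}, because $\|G^\flat\|$ changes by a bounded factor over distances $\theta r_k$.

Condition \eqref{eqn:lift} holds with $r'=r_k$, so we may lift. For complex $z\in\Pi'_{k-1}$ and $|t|\le\theta r_k$, Lemma~\ref{lem:bernstein} gives
\[
\|G(\chi(z),t)\|\lesssim\|G^\flat(\chi(z))\|\lesssim\Gamma_G(0,r_k)\le(r_k/\rho)^p\,\Gamma_G(0,\rho)
\quad\text{for }0<\rho\le r_k.
\]
The refined map thus has order at most $p$, where $p$ is the constant attached to the original map.

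\medskip\noindent\textbf{Step 2: straightening a hypersurface.}
Suppose that $G$ has order at most $n\ge1$, and put $A=r_k^{-n}\sup_{\Pi_k}\|G\|$. Since $r_k\gtrsim\sigma(0)$, we have $\eps^C\le A\le\eps^{-C}$. By Cauchy's estimates, the terms of $\Gamma_G(0,\rho)$ of degree above $n$ contribute $O(A\rho^{n+1}/r_k)$. Taking $\rho=\theta r_k$ in \eqref{eqn:order}, we find $j\le n$ with $\|\nabla^jG(0)\|\gtrsim Ar_k^{n-j}$. If $j<n$, the order is already at most $n-1$. We may therefore assume that $\|\nabla^nG(0)\|\gtrsim A$.

All norms on homogeneous polynomials of degree $n$ are equivalent. Hence there are a component $G_1$ of $G$ and a vector $e\in[-1,1]^{k-1}$ such that the $n$-th derivative of $G_1$ at $0$ in the direction $(e,1)$ has size $\asymp A$. The linear map $(z,t)\mapsto(z+te,t)$ is a refinement with the same radii. Indeed, it preserves $\|w_{>j}\|$ for $j<k$ up to constants, and it preserves $\Pi_k$ and each $U_j$ up to constant dilations because $r_k\lesssim r_i$. After this change, Cauchy's estimate gives
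\begin{equation}
\label{eqn:top}
|\partial_t^nG_1|\asymp A\quad\text{on }\Pi_k.
\end{equation}

In the variables $u_i/r_i$, the function $(\partial_t^{n-1}G_1-\partial_t^{n-1}G_1(0))/(Ar_k)$ is bounded and vanishes at $0$. Its derivative in the last variable has size $\asymp1$. The holomorphic implicit function theorem gives a tame function $\psi$ on $\Pi_{k-1}$ with
\[
\psi(0)=0,\qquad|\psi|\lesssim r_k,\qquad\partial_t^{n-1}G_1(z,\psi(z))=\partial_t^{n-1}G_1(0).
\]
Its gradient is bounded, by Cauchy's estimate and $r_k\lesssim r_i$. Extend $\psi$ to $\RR^{k-1}$ by composing it with the nearest-point projection onto the closed real box with half-sides $\theta r_i$. By the Schwarz lemma, the extension is bounded by $C\theta r_k$.

For small $\theta$, the shear $(z,t)\mapsto(z,t+\psi(z))$ is a refinement with the same radii. It moves points by at most $C\theta r_k$, so it keeps small dilates of the $U_j$ inside the sets where (C1) holds. It changes the functions in (C1) by bounded factors, because $r_k\lesssim r_{j+1}$. The shear commutes with $\partial_t$. After applying it, we have \eqref{eqn:top}, $\|G\|\lesssim Ar_k^n$, and
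\begin{equation}
\label{eqn:flat}
\partial_t^{n-1}G_1(z,0)=\partial_t^{n-1}G_1(0)\quad\text{on }\Pi_{k-1}.
\end{equation}

\medskip\noindent\textbf{Step 3: lowering the order.}
By \eqref{eqn:top} and Cauchy's estimates, Lemma~\ref{lem:distance} applies. Put $r'=\tau(0)$, so that $\eps^C\le r'\lesssim r_k$. For real $(z,t)\in\Pi_k$, \eqref{eqn:top} and \eqref{eqn:flat} give
\[
A|t|\asymp|\partial_t^{n-1}G_1(z,t)-\partial_t^{n-1}G_1(0)|\le A\big(\tau(z,t)+r'\big).
\]
Define $\sigma^\flat(z)=\inf_{z'}\{\tau(z',0)+r'+\|z-z'\|\}$, where $z'$ ranges over the real points of $\Pi_{k-1}$. This function is $1$-Lipschitz and at least $r'$. By \eqref{eqn:tau} and the last display,
\begin{equation}
\label{eqn:split}
\sigma^\flat(z)\asymp\tau(z,0)+r'\lesssim r_k,\qquad\tau(z,t)+r'\asymp|t|+\sigma^\flat(z)
\end{equation}
at the real points of $\Pi_k$. Let $G^\flat$ have as components the constant $(r')^{n!}$ and the functions
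\[
\big(\partial^\alpha G_i(z,0)/A\big)^{n!/(n-|\alpha|)},
\]
for all components $G_i$ and all multi-indices with $|\alpha|<n$. Then $G^\flat$ is tame, and $\|G^\flat\|\asymp(\sigma^\flat)^{n!}$ at real points.

We check that these data form a $(k-1)$-configuration. On $U_k$, the function $\|(t,v)\|+\sigma^\flat(z)$ is observable by Lemma~\ref{lem:distance} and \eqref{eqn:split}. On the rest of $U_{k-1}$ we have $\|(t,v)\|\gtrsim r_k\gtrsim\sigma^\flat$, so the function is comparable to the one in the given (C1) with $j=k-1$. This proves (C2). Raising the same function to the power $n!$ proves (C3). Condition (C4) follows from Lemma~\ref{lem:bernstein}, since $\sigma^\flat$ is Lipschitz.

In the refinement given by the induction hypothesis, $\|G^\flat\circ\chi\|\lesssim(r')^{n!}$ on the complex polydisc $\Pi'_{k-1}$. Hence $\sigma^\flat\circ\chi\asymp r'$ at its real points. Together with $\sigma\lesssim\tau$ and \eqref{eqn:split}, this proves \eqref{eqn:lift}, so we may lift. We also have $\|\partial_t^jG(\chi(z),0)\|\lesssim A(r')^{n-j}$ for $j<n$ and complex $z\in\Pi'_{k-1}$. Taylor's formula in $t$ now gives
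\[
\|G(\chi(z),t)\|\lesssim A(r')^n\quad\text{for }|t|\le\theta r'.
\]
By the definition of $r'$, some $j<n$ satisfies $\|\nabla^jG(0)\|=A(r')^{n-j}$. Therefore
\[
\Gamma_G(0,\rho)\ge A(r')^n(\rho/r')^{n-1}\quad\text{for }0<\rho\le r'.
\]
The lifted refinement thus has order at most $n-1$. Repeating Steps 2 and 3 boundedly many times gives order $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Take the frame $\varphi$, the radii $r_1=\dots=r_d=1$, and the data $\sigma=\eps$ and $G=(P,\eps)$. The polynomial $P$ is bounded on $B(0,1/\Lambda)$, so its coefficients are bounded. Hence $\Gamma_G(u,\eps)\lesssim|P(u)|+\eps$, which is (C4). The functions in (C1) and (C2) are comparable to $1$ and to $\eps$, and the probe $\{g\}$ gives (C3). We thus have a $d$-configuration, and we refine it by Lemma~\ref{lem:key}.

In the new frame, $P$ is holomorphic on $\Pi_d$, vanishes at $0$, and satisfies $|P|\lesssim\eps$. By the Schwarz lemma, $|P|\le\eta\eps$ on $\theta U_d$ for a small constant $\theta$, and this set lies in $B(x^*,1)$. It remains to reach it from $x_0$.

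We show by induction on $j$ that, for every constant $\theta$, a bounded chain of applications of (P2) and (P3) reaches $\theta U_j$. For $j=0$, apply (P2) with the constant probe $\{1\}$. Now suppose that we have reached $w\in\theta'U_j$, where $j<d$ and $\theta'$ is a small constant. If $r_{j+1}\ge\theta'r_j$, then $\|w_{>j}\|\lesssim r_{j+1}$ already. Otherwise $\|w_{>j}\|+r_{j+1}\lesssim\theta'r_j$. By (C1) and Lemma~\ref{lem:land}, a move of length $O(\theta'r_j)$ then achieves $\|w_{>j}\|\lesssim r_{j+1}$. In either case, (P2) with a constant probe for $r_{j+1}$ next reaches a point within $\theta'r_{j+1}$ of $(w_1,\dots,w_j,0)$. This point lies in $C\theta'U_{j+1}$, which completes the induction. Ending the chain with the probe $\{g\}$ proves the theorem.
\end{proof}

\subsection{Regret analysis}

Let $K_0$ be the integer of Theorem~\ref{thm:search} for the parameters $d$, $s$, $2\Lambda$ and $\eta=1/(10\Lambda)$. Define
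\[
\ell_*(\eps)=\min\big\{1/\Lambda,\ (\eps/(10\Lambda))^{1/s}\big\}.
\]

\begin{lemma}
\label{lem:phase}
Suppose that Assumption~\ref{asm:function} and the event $\mathcal E$ hold. Consider a phase with $K\ge K_0$, $\ell\le\ell_*(\eps)$ and $2\eps\le M-f^*\le4\eps$. If the phase is completed, then $\Delta(\hat x)\le\eps$, and the new level satisfies $\eps\le M-f^*\le2\eps$.
\end{lemma}

\begin{proof}
Put $\mu=M-f^*$. At points of $\fX$ that are not examined, define $g=\Delta+\mu$; this does not affect the run. By Lemma~\ref{lem:gap} and \eqref{eqn:class}, on $B(x^*,\ell)$ we have $g\le4$, and $g$ is within a factor $2\Lambda$ of $|P\circ\varphi|+\eps$. Some design point lies in this ball. Apply Theorem~\ref{thm:search} to $g(\ell\,\cdot)$, $\varphi(\ell\,\cdot)/\ell$ and $P(\ell\,\cdot)$. It shows that the phase examines a point with $\Delta\le\Lambda\eta\eps+\Lambda\ell^s\le\eps/5$. Hence
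\[
g(\hat x)\le1.05(\mu+0.2\eps)\le\mu+0.41\eps<4.
\]
In particular $\hat x\in\fX$, and so
\[
g(\hat x)\ge0.95\big(\mu+\Delta(\hat x)\big)\ge\mu-0.2\eps+0.95\,\Delta(\hat x).
\]
These bounds give $\Delta(\hat x)\le\eps$. They also show that the new value of $M-f^*$, which is $\mu-g(\hat x)+1.5\eps$, lies in $[1.09\eps,1.7\eps]$.
\end{proof}

\begin{theorem}
\label{thm:regret}
Suppose that Assumptions~\ref{asm:function} and~\ref{asm:noise} hold. There is a constant $C$, depending only on $d$, $s$, $\Lambda$ and $\varsigma$, such that the following statements hold for all $T\ge3$ and $\delta\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item With $K=K_0$, $\ell=\ell_*$ and $\eps_{\min}=T^{-s/(2s+d)}$, LAMS satisfies, with probability at least $1-\delta$,
\[
\CumReg_T\le C\,T^{\frac{s+d}{2s+d}}\big(\ln(T/\delta)\big)^C.
\]
\item A variant of LAMS whose only inputs are $d$, $\varsigma$, $T$ and $\delta$ satisfies, with probability at least $1-\delta$,
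\[
\SimReg_T\le C\,T^{-\frac{s}{2s+d}}\big(\ln(T/\delta)\big)^C.
\]
\item If $\varsigma=0$, then LAMS with $K=K_0$, $\ell=\ell_*$ and $\eps_{\min}=0$ satisfies $\SimReg_T\le C\,T^{-s/d}(\ln T)^C$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on $\mathcal E$, and by enlarging $C$ we may assume that $T$ is large. Initially $M-f^*\in[1,2]$. Lemma~\ref{lem:phase} therefore applies to each phase in turn, as long as $K\ge K_0$ and $\ell\le\ell_*(\eps)$. In such a phase, $\gamma=M-f(x)\ge\max\{2\eps,\Delta(x)\}$. By Lemma~\ref{lem:gap}, each examination uses at most $1+121\beta^2/\eps^2$ evaluations and incurs regret at most $1+242\beta^2/\eps$.

\medskip\noindent\textbf{(i)}
By \eqref{eqn:count}, a phase contributes at most $C\eps^{-1-d/s}\lambda^C(1+\beta^2)$ to the regret, whether or not it is completed. If all phases are completed, each remaining evaluation has gap at most $2\eps_{\min}$. Summing the geometric series gives
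\[
\CumReg_T\le C\eps_{\min}^{-1-d/s}(\ln T)^C(1+\beta^2)+2T\eps_{\min},
\]
which is the stated bound.

\medskip\noindent\textbf{(ii)}
Let $J=\lceil\log_2T\rceil$. For each $(K,i)\in\{1,\dots,J\}^2$ in turn, run LAMS with size $K$, constant scale $\ell=2^{-i}$, $\eps_{\min}=2^{-J}$, the same $\beta$, and budget $\lfloor T/(2J^2)\rfloor$. The completed phases produce at most $J^3$ points $\hat x$. Evaluate each of them $\lfloor T/(2J^3)\rfloor$ times consecutively, and recommend the one with the largest mean. On $\mathcal E$, this last selection loses at most $C\beta\sqrt{J^3/T}$.

Let $\eps$ be a power of two within a factor $2$ of $C_1T^{-s/(2s+d)}(\ln(T/\delta))^{C_1}$, where $C_1$ is a large constant. If $\eps>1/2$, there is nothing to prove. Otherwise, for large $T$, one of the runs has $K=K_0$ and $2^{-i}\in(\ell_*(\eps)/2,\ell_*(\eps)]$. Since $\ell_*$ is nondecreasing, Lemma~\ref{lem:phase} applies to all phases of this run down to $\eps$. Together they use at most
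\[
C\eps^{-2-d/s}(\ln T)^C(1+\beta^2)
\]
evaluations, with $C$ independent of $C_1$. For large $C_1$ this is within the budget of the run, so one of the candidates has gap at most $\eps$.

\medskip\noindent\textbf{(iii)}
Now $\beta=0$, and each examination takes one evaluation. By \eqref{eqn:count}, the phases down to $\eps$ are completed within $C\eps^{-d/s}\lambda^C$ evaluations. This is at most $T$ for some $\eps\le C'T^{-s/d}(\ln T)^{C'}$.
\end{proof}

These rates cannot be improved beyond logarithmic factors. The argument is the standard one \cite{scarlett,wang}. We repeat it in Appendix~\ref{app:lower} to confirm that it applies to our class.

\begin{proposition}
\label{pro:lower}
Let the noise be Gaussian with variance $\varsigma^2$. There is $c=c(d,s,\varsigma)>0$ such that, if $\varsigma>0$, every algorithm satisfies
\[
\sup_{f\in\fF(s,\Lambda)}\EE\,\CumReg_T\ge c\,T^{\frac{s+d}{2s+d}},\qquad
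\sup_{f\in\fF(s,\Lambda)}\EE\,\SimReg_T\ge c\,T^{-\frac{s}{2s+d}}.
\]
If $\varsigma=0$, the second supremum is at least $c\,T^{-s/d}$. These bounds hold even when $\varphi$ is a translation.
\end{proposition}

\begin{remark}
\label{rmk:estimation}
No surrogate can estimate the objectives in $\fF(s,\Lambda)$ at the $s$-smooth rate when $s>1$. Let $F$ be smooth, with an interior maximizer, and equal to $c_0+c_1z_1$ on some other ball, where $c_1\ne0$. Let $\varphi(x)=x+\zeta(x)e_1$, where $\zeta$ is any $\frac12$-Lipschitz function supported in that ball. Then $F\circ\varphi=c_0+c_1(x_1+\zeta(x))$ there, so estimating the objective amounts to estimating $\zeta$.
\end{remark}

\begin{remark}
\label{rmk:boundary}
The interior condition is needed. For a Lipschitz function $\zeta$ with values in $[0,1]$, the objective $(x_d+\zeta(x_1,\dots,x_{d-1}))/2$ is a linear function composed with a bi-Lipschitz shear. Maximizing it requires maximizing $\zeta$. The proof of Proposition~\ref{pro:lower}, with smoothness $1$ in dimension $d-1$, gives worst-case regret $\Omega(T^{d/(d+1)})$. This exceeds the rate of Theorem~\ref{thm:regret}(i) whenever $s(d-1)>d$.
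\end{remark}

\section{Conclusions}
\label{sec:conclusions}

For objectives with an interior maximizer, sample means and space-filling designs suffice to attain the regret of GP and local polynomial methods at every smoothness, up to logarithmic factors. The same rates hold after an arbitrary unknown bi-Lipschitz warp, under which no surrogate can be accurate to high order. The smoothing bias of kernel regression is therefore an obstacle to estimation, but it does not determine the attainable regret exponent. Several limitations remain.
\begin{itemize}
\item \textbf{Size of the constants:} The size $K_0$ and the power of the logarithm come from a nested induction and are not explicit. LAMS is not practical as stated, and we report no experiments.
\item \textbf{Form of the algorithm:} Our results concern LAMS and give no new bound for BOKE itself. We do not know whether maximizing a single simple acquisition function can attain these rates.
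\item \textbf{Tuning:} The cumulative regret bound requires $s$ and $\Lambda$. Full adaptation to $s$ is impossible for this criterion even without a warp \cite{locatelli}.
\item \textbf{Logarithmic factors:} For unwarped H\"older classes, the minimax simple regret is known including its logarithmic factor \cite{paquier}. Whether an unknown warp changes this factor is open.
\end{itemize}

\appendix

\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lem:bernstein}}
\label{app:bernstein}

We use Cartwright's theorem \cite[Chapter 2]{hayman}. If $F(\zeta)=\sum_jc_j\zeta^j$ is holomorphic in the unit disc and takes each value at most $p$ times, then $|F(\zeta)|\le C(p)\max_{j\le p}|c_j|$ for $|\zeta|\le1/2$.

Choose a constant $\theta_1$ such that $G$ is tame on the complex ball of radius $2\theta_1\rho$ about $u$. This is possible because $\rho\lesssim r_i$ for all $i\le k$. Restrict a component of $G$ to the intersection of this ball with a complex line through $u$. The level sets of the restriction are semialgebraic of bounded complexity, so they have boundedly many connected components \cite{bcr}. Unless the restriction is constant, they are also discrete. The restriction is therefore constant or takes each value at most $p$ times, for a constant $p$. Cartwright's theorem on each such line gives
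\[
\|G\|\lesssim\Gamma_G(u,\rho)\quad\text{on the complex ball of radius }\theta_1\rho.
\]

For the converse, consider all the maps $\zeta\mapsto G(u+\rho\zeta)/\Gamma_G(u,\rho)$ that arise in this way. They are uniformly bounded on $\|\zeta\|<\theta_1$, and the norms of their derivatives of order at most $p$ at $0$ sum to one. By Montel's theorem, every sequence of such maps has a subsequence that converges locally uniformly, and the limit is not identically zero. A nonzero holomorphic map cannot vanish on a real ball. For each fixed $\theta<\theta_1$, the supremum of the norm over real $\zeta$ with $\|\zeta\|\le\theta$ is therefore bounded below by a constant. This gives the lower bound for both suprema in the lemma. \qed

\subsection{Proof of Proposition~\ref{pro:lower}}
\label{app:lower}

Take $N\ge12$ disjoint balls $B_i=B(z_i,h)$ in $[1/4,3/4]^d$, with $h$ of order $N^{-1/d}$. Let $\zeta$ be a smooth function supported in the unit ball, with $0\le\zeta\le\zeta(0)=1$. For a small $c_0=c_0(d,s)$, Taylor's theorem shows that $f_i(x)=c_0h^s\zeta((x-z_i)/h)$ belongs to $\fF(s,\Lambda)$, with $\varphi(x)=x-z_i$.

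Run the algorithm on $f=0$. By Markov's inequality, there is an index $i$ such that the expected number of evaluations in $B_i$ is at most $3T/N$ and the probability of recommending a point of $B_i$ is at most $3/N\le1/4$.

If $\varsigma>0$, the Kullback--Leibler divergence between the runs on $0$ and on $f_i$ is at most $3Tc_0^2h^{2s}/(2N\varsigma^2)$. This is at most $1/8$ when $N$ is a large multiple of $T^{d/(2s+d)}$. By Pinsker's inequality, the total variation distance is then at most $1/4$. If $\varsigma=0$, the same bound holds with $N=12T$, because the two runs agree until $B_i$ is queried.

In both cases, the recommendation under $f_i$ misses $B_i$ with probability at least $1/2$. Hence $\EE\,\SimReg_T\ge c_0h^s/2$, which gives both simple regret bounds. Recommending a uniformly chosen past query gives $\EE\,\SimReg_T=\EE\,\CumReg_T/T$, and the cumulative bound follows. \qed

\end{document}
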